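\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1 step:}}

\begin{document}
\title{Efficient Estimation of Tobit Models with Endogeneity and Serial Dependence of Unknown Form}
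\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how accurately the coefficients of a Tobit model with endogenous regressors can be estimated when the errors form a stationary ergodic process of unknown law, independent of weakly dependent instruments. We obtain the exact local asymptotic minimax bound and construct a two-stage estimator that attains it. The errors need no density, no moment and no mixing rate. The main step shows that comparisons between pairs of blocks generate all unbiased estimating functions for censored blocks. The estimator loses nothing when the errors are independent, and it can improve on L-estimators by an unbounded factor when they are not.
\end{abstract}

\section{Introduction and Literature Review}

We study censored regression in which a regressor is endogenous and the errors are serially dependent. Endogeneity has been treated both under Gaussian errors (see, e.g., \cite{NO}, \cite{SB}, \cite{Newey87}) and semiparametrically (see, e.g., \cite{BP}, \cite{CFK}, \cite{CW} and the survey \cite{Survey}). For serially dependent errors, \cite{Robinson} studied the Tobit estimator that ignores the dependence, and \cite{ZB} studied the likelihood of a censored Gaussian autoregression. Shukla, Dhar and Shalabh \cite{SDS} bring the two features together. After a control function step, they average the censored regression quantiles of \cite{Powell}, and they give a normal limit for this L-estimator under $\alpha$-mixing. Their objective function treats the observations one at a time, so the dependence affects the standard errors but is not used in the estimate. This leaves open how much information a dependent censored sample contains, and whether it can be extracted without modelling the dependence.

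For independent observations and exogenous regressors the answer is classical. The efficiency bound was computed in \cite{Cos87} and \cite{RW}, and it is attained by the estimators of \cite{LY} and \cite{Cos04}. Without censoring, adaptive estimators exist for time series built from independent innovations through a parametric filter (see, e.g., \cite{Kreiss}, \cite{Steig}, \cite{DKW}). We know of no efficiency bound, and no efficient estimator, for censored regression with serial dependence of unknown form, even when all regressors are exogenous. This article supplies both.

The data $(y_i,w_i,z_i)$, $i=1,\ldots,n$, satisfy
\begin{equation}\label{model}
y_i=\max\{0,\tilde x_i^\top\alpha_0+w_i\gamma_0+\epsilon_i\},\qquad w_i=z_i^\top\delta_0+\vartheta_i .
\end{equation}
The vector $z_i\in\R^d$ lists the excluded instruments followed by the exogenous regressors $\tilde x_i$, and we call all its entries instruments. Intercepts are absorbed into the errors. The process $(\vartheta_i,\epsilon_i)$ is stationary, ergodic and independent of $(z_i)$. Its law is otherwise arbitrary, so no linear control function is assumed. The parameter of interest is $\theta_0=(\alpha_0,\gamma_0,\delta_0)$.

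\subsection{Background on Pairwise Comparisons}

In the equation $y=\max\{0,z^\top\beta+e\}$, the error is censored at $-z^\top\beta$, a point that varies with $z$. Honor\'e and Powell \cite{HP} restore symmetry between two observations by censoring both errors at the larger of the two points. Newey \cite{Newey04} showed, for independent data, that a sufficiently rich family of moment conditions approaches the efficiency bound, and he applied this to censored regression. We use both ideas, with blocks of consecutive observations in place of single ones.

Several other devices are borrowed. We hold the errors fixed and let the instruments supply the randomness, as in randomization inference (see, e.g., \cite{IR}). The weight matrix is regularized as in \cite{CF}. Risk is measured over shrinking neighbourhoods of the unknown law, as in \cite{KL}. The lower bound is proved at simpler laws close to the true one, as in \cite{Cham}.

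\subsection{Our Contribution}

To every stationary ergodic error law $Q$ under which a rank condition holds, we attach a matrix $\Omega(Q)$. We construct one estimator, using no knowledge of $Q$, that is asymptotically normal given the errors, with covariance at most $\Omega(Q)/n$. It comes with valid confidence regions (Theorem \ref{th:clt}). Our main result, Theorem \ref{th:main}, shows that $N(0,\Omega(Q))$ gives the exact local asymptotic minimax risk. The lower bound holds even if the errors are known to be geometrically mixing with smooth densities. Hence the smoothness and weak dependence usually assumed of the errors do not reduce the minimax risk.

\subsection{Challenges}

Adaptive estimation of regression slopes relies on their score being orthogonal to perturbations of the error law. Censoring destroys this orthogonality, already for independent errors \cite{Cos87}. The bound for a known error law is therefore the wrong target, and a least favourable perturbation of an entire process has to be found. A block of errors is censored coordinate by coordinate, so the martingale calculus that gives the scalar bound does not apply. We replace it by an argument with commuting projections (Lemma \ref{l:complete}). Moreover, a general $Q$ has no likelihood, and smoothing it may add information by lifting hidden errors above their censoring points. Lemma \ref{l:smooth} constructs a smoothing for which the increase is arbitrarily small.

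\subsection{Outline of the Paper}

Section \ref{s:method} defines the estimator, and Section \ref{s:main} states the assumptions and theorems. Section \ref{s:ex} treats independent and autoregressive errors. Section \ref{s:concl} concludes, and all proofs are in Section \ref{s:app}.

\medskip
\noindent\textbf{Notations:}
\begin{itemize}
\item $\vee$ is the coordinatewise maximum, $|\cdot|$ is the Euclidean norm, and $\Rightarrow$ is convergence in distribution. Matrices are compared in the positive semidefinite order.
\item Bold letters denote blocks, such as $\bz_i=(z_i,\ldots,z_{i+m-1})$, whose length $m$ is clear from the context. The law of $\bz_i$ is $G_m$.
\item $Q_m$ is the law of $m$ consecutive terms under $Q$. Stationary laws carry the topology of weak convergence of every $Q_m$.
\item $C_c^\infty(O)$ is the set of smooth functions with compact support in the open set $O$, extended by zero. The vector $\xi$ is standard normal in $\R^k$.
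\end{itemize}

\section{Methodology}\label{s:method}

Put $Y_i=(w_i,y_i)^\top$, $e_i=(\vartheta_i,\epsilon_i+\gamma_0\vartheta_i)^\top$ and $c=(-\infty,0)^\top$. Let $\Pi(\theta)$ have rows $\delta^\top$ and $(0,\alpha^\top)+\gamma\delta^\top$. Then \eqref{model} becomes
\begin{equation}\label{red}
Y_i=\big(\Pi(\theta_0)z_i+e_i\big)\vee c .
\end{equation}
From now on we work with \eqref{red} for any number $p$ of equations, any $c\in\{-\infty,0\}^p$ and any known map $\Pi$ from $\Theta\subset\R^k$ to the $p\times d$ matrices. This also covers several endogenous regressors and the exogenous Tobit model. The law of $(e_i)_{i\in\mathbb Z}$ is denoted by $Q$.

\subsection{The First-Stage Estimator}

The first stage is a weighted version of the estimator in \cite{HP}. Fix an equation $r\le p$. For $\beta\in\R^d$, let $R_{ij}(\beta)$ be the point of $[c_r-Y_{jr},\,Y_{ir}-c_r]$ nearest to $Y_{ir}-Y_{jr}-(z_i-z_j)^\top\beta$, and set
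\[
\Psi_n(\beta)=\frac1{n^2}\sum_{i,j\le n}\omega(z_i)\omega(z_j)(z_i-z_j)\arctan R_{ij}(\beta),\qquad \omega(z)=\frac1{1+|z|}.
\]
Since $R_{ij}$ is a continuous nonincreasing function of $(z_i-z_j)^\top\beta$, the map $-\Psi_n$ is the gradient of a convex function. A minimizer of that function over $|\beta|\le n$ forms row $r$ of a matrix $\tilde\Pi_n$. The first-stage estimator $\tilde\theta_n$ minimizes $|\Pi(\theta)-\tilde\Pi_n|$ over $\Theta$.

\subsection{The Class of Block Comparisons}

For a block $\bz=(z_1,\ldots,z_m)$, write
\[
\mu_\theta(\bz)=(\Pi(\theta)z_1,\ldots,\Pi(\theta)z_m)\in\R^{pm},\qquad X_\theta(\bz)=\partial\mu_\theta(\bz)/\partial\theta^\top .
\]
The letter $s$ indexes the $pm$ scalar coordinates of a block, and $c_s$ is the threshold of coordinate $s$.

A \emph{comparison} of length $m$ consists of a set $S\subset\{1,\ldots,pm\}$, possibly empty, and two functions
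\[
a,b\in C_c^\infty\big(\{(\bz,\bY_S):Y_s>c_s\text{ for all }s\in S\}\big).
\]
We write $a(\bz,\bY)$ for $a(\bz,\bY_S)$. The vector $\bY_{ij}(\theta)=\bY_i-\mu_\theta(\bz_i)+\mu_\theta(\bz_j)$ combines the residuals of block $i$ with the instruments of block $j$. The comparison takes the value
\begin{equation}\label{kappa}
\kappa_{ij}(\theta)=a(\bz_i,\bY_i)\,b(\bz_j,\bY_{ij}(\theta))-b(\bz_i,\bY_i)\,a(\bz_j,\bY_{ij}(\theta)).
\end{equation}
Put $a_\theta(\bz,\be)=a(\bz,\mu_\theta(\bz)+\be)$, and similarly for $b$. If $\theta$ is the true parameter, then
\begin{equation}\label{anti}
\kappa_{ij}(\theta)=a_\theta(\bz_i,\be_i)\,b_\theta(\bz_j,\be_i)-b_\theta(\bz_i,\be_i)\,a_\theta(\bz_j,\be_i).
\end{equation}
Indeed, both sides vanish if block $i$ is censored somewhere in $S$, and otherwise its residuals equal its errors on $S$. The right side of \eqref{anti} is antisymmetric in $(\bz_i,\bz_j)$ whatever the errors are.

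Fix a sequence of comparisons $f_1,f_2,\ldots$ with the following properties.
\begin{enumerate}
\item[(C1)] The length of $f_l$ is at most $l$.
\item[(C2)] The functions $a,b$ of each $f_l$, and their partial derivatives in $\bY$ up to order two, are bounded in absolute value by $(1+|\bz|)^{-2}$.
\item[(C3)] The two functions of any comparison can be approximated, uniformly together with their first derivatives, by constant multiples of those of an $f_l$ with the same $m$ and $S$.
\end{enumerate}
To obtain such a sequence, take a countable dense family for each $(m,S)$, rescale its members, and enumerate them with repetitions allowed.

\subsection{The Second-Stage Estimator}

Let $K=\lceil\log n\rceil$, $N=n-K+1$ and $b_n=\lceil n^{1/4}\rceil$. Stack the values \eqref{kappa} of $f_1,\ldots,f_K$ into a vector $\kappa_{ij}(\theta)\in\R^K$, and define
\begin{gather*}
M_n(\theta)=\frac1{N^2}\sum_{i,j\le N}\kappa_{ij}(\theta),\qquad
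\hat D=\frac{\partial M_n}{\partial\theta^\top}(\tilde\theta_n),\qquad
\hat\zeta_i=\frac1N\sum_{j\le N}\{\kappa_{ij}(\tilde\theta_n)+\kappa_{ji}(\tilde\theta_n)\},\\
\hat V=\frac1N\sum_{i,j\le N}\Big(1-\frac{|i-j|}{b_n}\Big)_+\hat\zeta_i\hat\zeta_j^\top,\qquad
\hat W=(\hat V+K^{-1}I)^{-1}.
\end{gather*}
The matrix $\hat V$ is positive semidefinite \cite{NW}. The proposed estimator is
\begin{equation}\label{est}
\hat\theta_n=\tilde\theta_n-\hat\Omega_n\hat D^\top\hat WM_n(\tilde\theta_n),\qquad \hat\Omega_n=(\hat D^\top\hat W\hat D)^{-1}.
\end{equation}
If the inverse does not exist, set $\hat\Omega_n=I$.

\section{Main Results}\label{s:main}

The law of the instruments is fixed throughout and is not used by the estimator. The mixing coefficients are recalled in Section \ref{s:def}.

\subsection*{Assumptions:}

\begin{assumption}\label{a1}
$\Theta$ is compact, $\theta_0$ is an interior point, and $\Pi$ is twice continuously differentiable near $\Theta$. The derivative of $\Pi$ at $\theta_0$ is injective, and $\Pi(\theta)=\Pi(\theta_0)$ only if $\theta=\theta_0$.
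\end{assumption}

\begin{assumption}\label{a2}
The instruments are strictly stationary and independent of the error process, and $\E|z_0|^2<\infty$. Their strong mixing coefficients satisfy $\alpha(j)=O(j^{-\lambda})$ for some $\lambda>1$.
\end{assumption}

\begin{assumption}\label{a3}
$Q$ is stationary and ergodic. Under $(\theta_0,Q)$, for each $r\le p$, the event $\{Y_{0r}>c_r\}$ has positive probability and $\Var(z_0\mid Y_{0r}>c_r)$ is nonsingular.
\end{assumption}

\begin{assumption}\label{a4}
The maximal correlation coefficients of the instruments and of the errors satisfy $\sum_j\min\{\rho_z(j),\rho_e(j)\}<\infty$.
\end{assumption}

\begin{remark}
In model \eqref{model}, the conditions on $\Pi$ hold when some excluded instrument has a nonzero coefficient in $\delta_0$. The mixing rate in Assumption \ref{a2} follows from the one imposed in \cite{SDS}, and it concerns only the instruments. Assumption \ref{a3} rules out collinearity in the uncensored subsample. Assumption \ref{a4} is needed only for the lower bound. It holds for every $Q$ if, for example, the instruments are i.i.d., a Gaussian autoregression or a uniformly ergodic Markov chain.
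\end{remark}

In the next two theorems the $n$th sample is drawn under $(\theta_n,Q^n)$, where $Q^n$ is stationary and $(\theta_n,Q^n)\to(\theta_0,Q)$ at any speed. A fixed parameter is a special case.

\subsection{Root-$n$ Consistency of $\tilde\theta_n$}

\begin{theorem}\label{th:first}
Under Assumptions \ref{a1}--\ref{a3}, $\tilde\theta_n-\theta_n=O_p(n^{-1/2})$.
\end{theorem}
\begin{proof} Given in Appendix B.2. \end{proof}

\subsection{Asymptotic Normality of $\hat\theta_n$}

For a comparison of length $m$, put $A_\theta(\be)=\int a_\theta(\bz,\be)\,G_m(d\bz)$, define $B_\theta$ likewise, and let
\begin{equation}\label{h}
h_\theta(\bz,\be)=a_\theta(\bz,\be)B_\theta(\be)-b_\theta(\bz,\be)A_\theta(\be).
\end{equation}
This function has mean zero in $\bz$ for every $\be$. Let $\HH_m$ be the linear span of the functions $h_{\theta_0}$ of all comparisons of length $m$, and let $\HH$ be the span of all the $\HH_m$. For $h\in\HH$, write $h^\circ(\bz,\be)=h(\bz,\be)-\E h(\bz,\be_0)$, let $\nabla$ be the gradient in $\be$, and define
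\[
D(h)=-\E\big[\nabla h(\bz_0,\be_0)^\top X_{\theta_0}(\bz_0)\big],\qquad
V(h,h')=\sum_{j\in\mathbb Z}\E\big[h^\circ(\bz_0,\be_0)\,h'^\circ(\bz_j,\be_j)\big].
\]
The information in a direction $t\in\R^k$ and the bound $\Omega(Q)$ are given by
\begin{equation}\label{info}
\mathcal I(t)=\sup_{h\in\HH}\{2D(h)t-V(h,h)\},\qquad
v^\top\Omega(Q)v=\sup_{t\in\R^k}\{2v^\top t-\mathcal I(t)\}.
\end{equation}
Lemma \ref{l:omega} shows that this defines a finite positive semidefinite matrix. When $\mathcal I$ is finite, it is a positive definite quadratic form and $\Omega(Q)$ is its inverse. Otherwise $\Omega(Q)$ is singular.

\begin{theorem}\label{th:clt}
Under Assumptions \ref{a1}--\ref{a3}, the following hold.
\begin{enumerate}
\item[(i)] There are matrices $S_n$, depending only on the errors, such that $0\le S_n\le\Omega(Q)+o_p(1)$ and the bounded Lipschitz distance between $N(0,S_n)$ and the conditional law of $\sqrt n(\hat\theta_n-\theta_n)$ given the errors tends to zero in probability.
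\item[(ii)] $\hat\Omega_n\le\Omega(Q)+o_p(1)$, and for every $x>0$,
\[
\liminf_{n\to\infty}P\big\{n(\hat\theta_n-\theta_n)^\top\hat\Omega_n^{-1}(\hat\theta_n-\theta_n)\le x\big\}\ge P(\chi^2_k\le x).
\]
\item[(iii)] Suppose that $(\theta_n,Q^n)=(\theta_0,Q)$ and that the errors are $\alpha$-mixing at the rate $O(j^{-\lambda'})$ for some $\lambda'>0$. Then $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,\Omega(Q))$, and $\hat\Omega_n\to\Omega(Q)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix B.4. \end{proof}

\subsection{Efficiency of $\hat\theta_n$}

A \emph{loss} is a bounded continuous function $L:\R^k\to[0,\infty)$ whose sublevel sets are convex and symmetric about zero. The risk of an estimator $T$ is
\[
\mathcal R_n(T;\theta,Q')=\E_{\theta,Q'}L\big(\sqrt n(T-\theta)\big).
\]
Let $U$ range over the neighbourhoods of $(\theta_0,Q)$ among all pairs with $\theta\in\Theta$ and $Q'$ stationary. Let $U^*$ consist of the pairs in $U$ for which $Q'$ is geometrically $\phi$-mixing and has smooth positive finite-dimensional densities.

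\begin{theorem}\label{th:main}
Under Assumptions \ref{a1}--\ref{a4}, for every loss $L$,
\[
\inf_U\,\liminf_{n\to\infty}\,\inf_T\,\sup_{U^*}\mathcal R_n(T;\cdot)
=\inf_U\,\limsup_{n\to\infty}\,\sup_{U}\mathcal R_n(\hat\theta_n;\cdot)
=\E L\big(\Omega(Q)^{1/2}\xi\big).
\]
Here $T$ ranges over all estimators, including those that use the law of the instruments.
\end{theorem}
\begin{proof} Given in Appendices B.5 and B.6. \end{proof}

\begin{remark}
The lower bound uses only $U^*$, while the upper bound covers all of $U$. The same value is therefore the local minimax risk in every intermediate model, such as that of $\alpha$-mixing errors with a polynomial rate.
\end{remark}

\section{Independent and Autoregressive Errors}\label{s:ex}

Assumptions \ref{a1}--\ref{a3} are in force in this section. The first corollary shows that allowing for dependence has no first-order cost. It also shows that, with i.i.d.\ instruments, independent errors are the hardest case among all laws with a given marginal.

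\begin{corollary}\label{c:iid}
(i) If the errors are i.i.d.\ under $Q$, Theorem \ref{th:main} remains true when $U^*$ is restricted to i.i.d.\ error laws. (ii) If the instruments are i.i.d., then $\Omega(Q)\le\Omega(Q_1^{\otimes\mathbb Z})$ for every $Q$.
\end{corollary}
\begin{proof} Given in Appendix B.7. \end{proof}

\begin{corollary}\label{c:ar}
Let the instruments be i.i.d. For $0\le\varphi<1$, let $Q_\varphi$ be the stationary Gaussian law with a fixed nondegenerate marginal and $\Cov(e_0,e_j)=\varphi^{|j|}\Var(e_0)$. Then $\Omega(Q_\varphi)=O(1-\varphi)$ as $\varphi\uparrow1$. On the other hand, every square-integrable function $\psi$ satisfies, for all $n$ and $\varphi$,
\[
\Var\Big(n^{-1/2}\sum_{i\le n}\psi(z_i,e_i)\Big)\ge\Var\psi(z_0,e_0).
\]
\end{corollary}
\begin{proof} Given in Appendix B.7. \end{proof}

\begin{remark}
The linear expansion stated for the L-estimators in \cite[Appendix B.5]{SDS} is a sum of this form, with $\psi$ determined by the marginal law and the weight function. The asymptotic variance of any such estimator stays above its value at $\varphi=0$, whereas that of $\hat\theta_n$ tends to zero as $\varphi\uparrow1$.
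\end{remark}

\section{Conclusions}\label{s:concl}

We have identified the efficiency bound of the endogenous Tobit model with an unknown stationary error process, and we have shown that block comparisons attain it. Three limitations should be noted. First, the whole error process must be independent of the instruments, whereas the conditions of \cite{SDS} allow predetermined instruments and a heteroskedastic first stage. Second, the bound refers to the model without a linear control function, and imposing one may lower it. Third, the results are of first order. The choice $K=\lceil\log n\rceil$ was made for the proof, and we have not studied which comparisons work best in small samples.

\section{Appendix}\label{s:app}

\subsection{Definitions}\label{s:def}

For a stationary sequence, let $\mathcal A$ be generated by the terms with index at most $0$, and $\mathcal B$ by those with index at least $j$. The coefficients $\alpha(j)$ and $\phi(j)$ are the suprema of $|P(A\cap B)-P(A)P(B)|$ and of $|P(B\mid A)-P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The coefficient $\rho(j)$ is the supremum of the correlations between $L^2(\mathcal A)$ and $L^2(\mathcal B)$. We may assume $1<\lambda<2$. We use the following known results.
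\begin{enumerate}
\item[(T1)] If $Z\in L^\infty(\mathcal A)$ and $Z'\in L^\infty(\mathcal B)$ are real, then $|\Cov(Z,Z')|\le4\alpha(j)\|Z\|_\infty\|Z'\|_\infty$ \cite[Theorem A.5]{HH}.
\item[(T2)] If $0\le S\le S'$, then $\E L(S^{1/2}\xi)\le\E L(S'^{1/2}\xi)$ for every loss. This follows from Anderson's lemma \cite[Lemma 8.5]{vdV}.
\item[(T3)] A family whose root densities are continuously differentiable in the parameter, with finite continuous Fisher information, is differentiable in quadratic mean (DQM). Along any line, DQM passes to the law of a statistic, whose score is the conditional expectation of the original score \cite[Lemmas 7.6 and 25.34]{vdV}.
\item[(T4)] Suppose that, under $P_{n,0}$, $\Delta_n\Rightarrow N(0,\tau^2I)$ with $\tau>0$, and $\log(dP_{n,u}/dP_{n,0})=u^\top\Delta_n-\tau^2|u|^2/2+o_p(1)$ for each $u\in\R^k$. Then, for any statistics $T_n'$, matrix $\Gamma$ and loss $L$,
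\[
\sup_{\mathcal F\text{ finite}}\ \liminf_n\ \max_{u\in\mathcal F}\ \E_{n,u}L(T_n'-\Gamma u)\ge\E L(\tau^{-1}\Gamma\xi)
\]
\cite[Theorem 3.11.5]{vdVW}.
\end{enumerate}

\begin{definition}
A nonrandom array with rows $(e_{n1},\ldots,e_{nn})$ is \emph{typical} if, for every $m$, the empirical law of the blocks of length $m$ in row $n$ converges weakly to $Q_m$.
\end{definition}

\subsection*{B.1 Conditioning on the Errors}

\begin{lemma}\label{l:typ}
Let row $n$ be drawn from a stationary law $Q^n$, where $Q^n\to Q$ and $Q$ is ergodic. Every subsequence has a further subsequence along which the array is almost surely typical.
\end{lemma}
\begin{proof}
Let $g$ be a bounded continuous function of a block, with $Q$-mean zero, and let $\bar g_l$ be its average over the first $l$ blocks. Stationarity gives, for fixed $l$,
\[
\E_{Q^n}|\bar g_{n-m+1}|\le\E_{Q^n}|\bar g_l|+O(l/n)\longrightarrow\E_Q|\bar g_l| .
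\]
The limit tends to zero as $l\to\infty$, by the ergodic theorem. Apply this to a countable convergence-determining family and take a diagonal subsequence.
\end{proof}

The instruments are independent of the errors. By Lemma \ref{l:typ} and Fatou's lemma, it suffices to prove Theorem \ref{th:first} and parts (i) and (ii) of Theorem \ref{th:clt} for a nonrandom typical array. All arguments below are valid along subsequences.

\begin{lemma}\label{l:mom}
Let $g_{ij}$ and $g'_{ij}$ be nonrandom functions of instrument blocks of length $m$, bounded by one. For a constant $C$ depending only on $\alpha(\cdot)$, the following hold.
\begin{enumerate}
\item[(a)] If the $g_{ij}$ are centered, then $\|N^{-1}\sum_jg_{ij}(\bz_j)g'_{ij}(\bz_i)\|_2^2\le Cm/N$ for each $i$.
\item[(b)] $\|N^{-2}\sum_{i,j}\{g_{ij}(\bz_j)g'_{ij}(\bz_i)-\E g_{ij}\,\E g'_{ij}\}\|_2^2\le Cm/N$.
\item[(c)] If both families are centered, then $\|N^{-2}\sum_{i,j}g_{ij}(\bz_j)g'_{ij}(\bz_i)\|_2^2\le Cm^2N^{-\lambda}$.
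\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bar\alpha(l)=\alpha(l-m+1)$ for $l\ge m$, and $\bar\alpha(l)=1$ otherwise.

(a) A term of the expanded square involves the times $j$, $j'$ and $i$. One of $j,j'$ is the first or the last of the three, and is at distance at least $|j-j'|/2$ from the other two. Its factor is centered. By (T1), the term has expectation at most $4\bar\alpha(\lceil|j-j'|/2\rceil)$ in absolute value. Finally, $\sum_l\bar\alpha(l)\le Cm$.

(b) Write $gg'-\E g\,\E g'=(g-\E g)g'+(\E g)(g'-\E g')$ and use (a) twice.

(c) For ordered times $t_1\le\cdots\le t_4$, (T1) bounds the expectation of the product by $4\bar\alpha(l)$, where $l=\max(t_2-t_1,t_4-t_3)$. At most $CN^2(l+1)$ quadruples have a given $l$, and $\sum_{l\le N}(l+1)\bar\alpha(l)\le Cm^2N^{2-\lambda}$.
\end{proof}

\begin{lemma}\label{l:clt}
Let $Z_n=N^{-1/2}\sum_{i\le N}g_{ni}(\bz_i)$, where the blocks have length $K$ and the $g_{ni}$ are nonrandom, centered, $\R^k$-valued and bounded by a fixed power of $K$. If $\Var Z_n\to S$, then $Z_n\Rightarrow N(0,S)$.
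\end{lemma}
\begin{proof}
We use Bernstein's method. Since $\lambda>1$, there are $0<\eta'<\eta<1/2$ with $\eta+\lambda\eta'>1$. Cut $\{1,\ldots,N\}$ into alternating long and short intervals, of lengths $\lfloor N^\eta\rfloor$ and $\lfloor N^{\eta'}\rfloor$, and a remainder. By (T1), the short intervals and the remainder contribute a variance of at most $K^{O(1)}(N^{\eta'-\eta}+N^{\eta-1})\to0$. The covariances between distinct long intervals total at most $K^{O(1)}N^{\eta'(1-\lambda)}\to0$.

Repeated use of (T1) shows that making the long sums independent changes the characteristic function by $O(N^{1-\eta-\lambda\eta'})\to0$. Each normalized long sum is bounded by $K^{O(1)}N^{\eta-1/2}\to0$, so Lindeberg's theorem applies.
\end{proof}

\subsection*{B.2 Root-$n$ Consistency of $\tilde\theta_n$}

Fix $r$. Let $\beta_0^\top$ be row $r$ of $\Pi(\theta_0)$, and let $e^*\le\infty$ be the upper endpoint of the support of $e_{0r}$. By Assumption \ref{a3}, the restriction of $G_1$ to $\{z:c_r-z^\top\beta_0<e^*\}$ is not carried by an affine hyperplane. Exhausting this set from inside gives a bounded open set $C_r$ of positive probability and a real $x_r$ such that
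\begin{equation}\label{Cr}
\Var(z_0\mid z_0\in C_r)\text{ is nonsingular},\qquad \sup_{z\in C_r}(c_r-z^\top\beta_0)<x_r<e^* .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th:first}}]
Fix a typical array. Let $\beta_n^\top$ be row $r$ of $\Pi(\theta_n)$, and put $\ell_i=c_r-z_i^\top\beta_n$. The definition of $R_{ij}$ can be rewritten as
\[
R_{ij}(\beta)=(Y_{ir}-z_i^\top\beta)\vee(c_r-z_j^\top\beta)-(Y_{jr}-z_j^\top\beta)\vee(c_r-z_i^\top\beta).
\]
Hence $\arctan R_{ij}(\beta_n)=F_{ij}(\ell_i\vee\ell_j)$, where $F_{ij}(x)=\arctan(e_{ir}\vee x-e_{jr}\vee x)$. This nonrandom function is continuous and monotone, and it vanishes for large $x$. Therefore
\[
F_{ij}(\ell_i\vee\ell_j)=F_{ij}(-\infty)\int_0^1\one\{\ell_i\le x_{ij}(u)\}\,\one\{\ell_j\le x_{ij}(u)\}\,du
\]
for a nonrandom quantile function $x_{ij}$. For fixed $u$, each coordinate of the $(i,j)$ term of $\Psi_n(\beta_n)$ thus has the form $g(z_i)g'(z_j)-g'(z_i)g(z_j)$, with uniformly bounded $g,g'$. The products of the means cancel. Lemma \ref{l:mom}(b) and Minkowski's inequality give $\Psi_n(\beta_n)=O_p(n^{-1/2})$.

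Choose a bounded open interval $J\subset(x_r,\infty)$ with $P(e_{0r}\in J)>0$ under $Q$, and put $\iota_i=\one\{z_i\in C_r,\ e_{ir}\in J\}$. By monotonicity, every term of $(\beta-\beta_n)^\top\{\Psi_n(\beta_n)-\Psi_n(\beta)\}$ is nonnegative. Suppose that $\iota_i\iota_j=1$ and that $\beta$ is in a small fixed ball around $\beta_0$. Then \eqref{Cr} shows that $R_{ij}(\beta)=Y_{ir}-Y_{jr}-(z_i-z_j)^\top\beta$, and this number stays in a bounded set. So, for some $\eta>0$, all large $n$ and all $\beta$ in the ball,
\[
(\beta-\beta_n)^\top\{\Psi_n(\beta_n)-\Psi_n(\beta)\}\ge\frac{\eta}{n^2}\sum_{i,j}\iota_i\iota_j\{(z_i-z_j)^\top(\beta-\beta_n)\}^2 .
\]
The matrix of this quadratic form is $2\eta\pi_n^2G_1(C_r)^2\Var(z_0\mid z_0\in C_r)+o_p(1)$, where $\pi_n$ is the proportion of the $e_{ir}$ in $J$. Typicality gives $\liminf\pi_n>0$. By convexity, every minimizer is then within $O_p(n^{-1/2})$ of $\beta_n$.

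It follows that $|\Pi(\tilde\theta_n)-\Pi(\theta_n)|\le2|\tilde\Pi_n-\Pi(\theta_n)|=O_p(n^{-1/2})$. Compactness and identification give $\tilde\theta_n\to\theta_0$, and the injective derivative gives the rate.
\end{proof}

\subsection*{B.3 The Matrix $\Omega(Q)$}

Put $\ell_s(\bz)=c_s-\mu_{\theta_0,s}(\bz)$. The functions $a_{\theta_0},b_{\theta_0}$ of a comparison range over $C_c^\infty(O_S)$, where
\[
O_S=\{(\bz,\be_S):e_s>\ell_s(\bz)\text{ for all }s\in S\}.
\]
Let $\mathcal C$ be an open set with $G_m(\mathcal C)>0$ on which $\ell_s\le x$ for all $s\in S$. Fix $\varpi_1\in C_c^\infty(\mathcal C)$ with mean one. We record two facts.
\begin{enumerate}
\item[(F1)] If $\varpi\in C_c^\infty(\mathcal C)$ is centered and $g\in C_c^\infty((x,\infty)^S)$, then $\varpi(\bz)g(\be_S)\in\HH_m$. To see this, take $a_{\theta_0}=\varpi g$ and $b_{\theta_0}=\varpi_1g_1$, where $g_1\in C_c^\infty((x,\infty)^S)$ equals one on the support of $g$.
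\item[(F2)] An integrable function of $\bz$ that is orthogonal to all such $\varpi$ is almost surely constant on $\mathcal C$. To see this, take $\varpi=\varpi_0-(\E\varpi_0)\varpi_1$ with $\varpi_0\in C_c^\infty(\mathcal C)$ arbitrary.
\end{enumerate}
Let $h_l$ be the function \eqref{h} of $f_l$ at $\theta_0$. For any integer $K$, let $D_K$ have rows $D(h_l)$ and let $V_K$ have entries $V(h_l,h_{l'})$, for $l,l'\le K$. Set
\[
\II_K=D_K^\top(V_K+K^{-1}I)^{-1}D_K .
\]

\begin{lemma}\label{l:omega}
The matrices $\II_K$ are positive definite for large $K$, and $\II_K^{-1}\downarrow\Omega(Q)$. Moreover,
\begin{equation}\label{key}
\{D(h)\Omega(Q)^{1/2}u\}^2\le|u|^2\,V(h,h)\qquad\text{for all }h\in\HH,\ u\in\R^k .
\end{equation}
\end{lemma}
\begin{proof}
Given the errors, $h^\circ$ is centered. By (T1), the series defining $V$ converges absolutely, and $0\le V(h,h)\le Cm\|h\|_\infty^2$ for blocks of length $m$. Thus $D$ and $V$ are continuous under the approximation in (C3). Now
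\begin{equation}\label{var}
t^\top\II_Kt=\max_{x\in\R^K}\{2x^\top D_Kt-x^\top V_Kx-|x|^2/K\},
\end{equation}
and so $t^\top\II_Kt\uparrow\mathcal I(t)$.

Let $t\ne0$. The derivative of $\Pi$ in the direction $t$ has a nonzero row $\dot\beta^\top$, say row $r$. There is $g\in C_c^\infty(x_r,\infty)$ with $\E g'(e_{0r})\neq0$, since otherwise the law of $e_{0r}$ on this half-line would be a multiple of Lebesgue measure, hence zero. By \eqref{Cr} and (F2), there is a centered $\varpi\in C_c^\infty(C_r)$ with $\E[\varpi(z_0)z_0^\top\dot\beta]\neq0$. By (F1), $\varpi g\in\HH_1$, and $D(\varpi g)t\ne0$. By (C3), $D_Kt\ne0$ for some $K$. The null spaces of the $D_K$ decrease, so they are eventually trivial.

Hence $\II_K^{-1}$ decreases to a matrix $\Omega$. The inequality $\Omega\le\II_K^{-1}$ gives $\Omega^{1/2}\II_K\Omega^{1/2}\le I$, and therefore $\mathcal I(\Omega^{1/2}u)\le|u|^2$. The second supremum in \eqref{info} is at most $v^\top\II_K^{-1}v$ for every large $K$. The choice $t=\Omega v$ shows that it is at least $v^\top\Omega v$. Thus $\Omega=\Omega(Q)$. Optimizing over scalar multiples of $h$ in $\mathcal I(\Omega^{1/2}u)\le|u|^2$ gives \eqref{key}.
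\end{proof}

\subsection*{B.4 Asymptotic Normality of $\hat\theta_n$}

\begin{proof}[\textbf{Proof of Theorem \ref{th:clt}}]
Fix a typical array. Call a quantity \emph{negligible} if it is $O_p(n^{-\eta})$ for some $\eta>0$. Multiplication by a power of $K$ preserves this property. The bounds below are uniform over $f_1,\ldots,f_K$ by (C2), so vectors and matrices may be treated entrywise. Stack the functions $h_{\theta_n}$ of these comparisons into a vector $h$, and put
\begin{gather*}
\zeta_i=h(\bz_i,\be_i)-\frac1N\sum_jh(\bz_i,\be_j),\qquad \bar V_n=\Var\Big(N^{-1/2}\sum_i\zeta_i\Big),\\
\bar D_n=-\frac1N\sum_i\int\nabla h(\bz,\be_i)^\top X_{\theta_n}(\bz)\,G_K(d\bz).
\end{gather*}
Each $\zeta_i$ is a centered function of $\bz_i$ with bounded entries. We omit the subscript $\theta_n$.

\step{First} Put $\tilde a=a-A$ and $\tilde b=b-B$. By \eqref{anti}, for each comparison,
\[
\kappa_{ij}(\theta_n)=h(\bz_i,\be_i)-h(\bz_j,\be_i)+\tilde a(\bz_i,\be_i)\tilde b(\bz_j,\be_i)-\tilde b(\bz_i,\be_i)\tilde a(\bz_j,\be_i).
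\]
Since $\lambda>1$, Lemma \ref{l:mom}(c) shows that $\sqrt n\,M_n(\theta_n)-N^{-1/2}\sum_i\zeta_i$ is negligible.

\step{Second} By (C2), the first two derivatives of $\kappa_{ij}(\theta)$ are bounded by $K^{O(1)}$ near $\theta_0$. At $\theta_n$, the first derivative is
\[
\{a(\bz_i,\be_i)\nabla b(\bz_j,\be_i)-b(\bz_i,\be_i)\nabla a(\bz_j,\be_i)\}^\top\{X(\bz_j)-X(\bz_i)\}.
\]
Integrate this over independent $\bz_i$ and $\bz_j$, and exchange the two variables in the part containing $X(\bz_j)$. The result is $-\int\nabla(aB-bA)^\top X\,dG_K$. By Lemma \ref{l:mom}(b) and Theorem \ref{th:first}, $\hat D-\bar D_n$ is negligible. Taylor's formula also gives
\begin{equation}\label{taylor}
M_n(\tilde\theta_n)=M_n(\theta_n)+\hat D(\tilde\theta_n-\theta_n)+O_p(K^{O(1)}/n).
\end{equation}

\step{Third} We show that $\hat V-\bar V_n$ is negligible. Replacing $\tilde\theta_n$ by $\theta_n$ changes $\hat\zeta_i$ by $O_p(K^{O(1)}n^{-1/2})$, uniformly in $i$. After this change, each entry of $\hat\zeta_i-\zeta_i$ is a sum of four averages of the type in Lemma \ref{l:mom}(a). So replacing $\hat\zeta_i$ by $\zeta_i$ changes $\hat V$ by $O_p(K^{O(1)}b_nn^{-1/2})$.

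For each lag $|j|<b_n$, apply Lemma \ref{l:mom}(a) with blocks of length $b_n+K$. It shows that the entries of $N^{-1}\sum_i\zeta_i\zeta_{i+j}^\top$ have standard deviation $O((b_n/n)^{1/2})$. Summing over the lags gives $O(n^{-1/8})$. By (T1), the bias caused by the weights is at most $C\sum_j\min(1,j/b_n)\bar\alpha(j)=O(K^2b_n^{1-\lambda})$.

\step{Fourth} Each fixed entry of $\bar D_n$ and $\bar V_n$ converges to the corresponding entry of $D(h_l)$ or to $V(h_l,h_{l'})$. Indeed, for a fixed comparison, $h_{\theta_n}$ and $\nabla h_{\theta_n}$ converge uniformly, and $N^{-1}\sum_jh(\cdot,\be_j)$ converges boundedly and pointwise. Up to $o(1)$, the entry of $\bar D_n$ and each lag term of $\bar V_n$ are therefore averages of fixed bounded continuous functions of error blocks. These converge by typicality. By (T1), the lag terms are dominated by a summable sequence.

Put $\bar W_n=(\bar V_n+K^{-1}I)^{-1}$. Formula \eqref{var}, applied to $\bar D_n$ and $\bar V_n$, now gives $\bar D_n^\top\bar W_n\bar D_n\ge\II_{K_0}+o(1)$ for each fixed $K_0$. By Lemma \ref{l:omega}, the inverse $\bar\Omega_n=(\bar D_n^\top\bar W_n\bar D_n)^{-1}$ exists for large $n$, and
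\[
\bar\Omega_n\le\Omega(Q)+o(1).
\]

\step{Fifth} The operator norms of $\hat W$ and $\bar W_n$ are at most $K$, and $\hat W-\bar W_n=\hat W(\bar V_n-\hat V)\bar W_n$. Hence $\hat W-\bar W_n$, $\hat\Omega_n^{-1}-\bar\Omega_n^{-1}$ and $\hat\Omega_n-\bar\Omega_n$ are negligible, and $\bar\Omega_n^{-1}=O(K^{O(1)})$. Inserting \eqref{taylor} into \eqref{est} gives
\[
\sqrt n(\hat\theta_n-\theta_n)=-H_nN^{-1/2}\sum_i\zeta_i+\text{negligible},\qquad H_n=\bar\Omega_n\bar D_n^\top\bar W_n .
\]
The leading term has covariance
\[
S_n=H_n\bar V_nH_n^\top\le H_n\bar W_n^{-1}H_n^\top=\bar\Omega_n .
\]
Lemma \ref{l:clt}, applied along subsequences on which $S_n$ converges, proves (i). In the same way, $\bar\Omega_n^{-1/2}\sqrt n(\hat\theta_n-\theta_n)$ is tight, and its limit points are centered normal laws with covariance at most $I$. This proves (ii).

\step{Sixth} For (iii), let the errors be random, so that they are almost surely typical. We may take $\lambda'\le1/2$. By (T1), an average of a bounded function of error blocks of length at most $K+n^{\lambda'/4}$ has standard deviation $O(n^{-\lambda'/2})$. Apply this to $\bar D_n$, to $N^{-1}\sum_jh(\bz,\be_j)$ for each $\bz$, and to the lag terms of $\bar V_n$ with $|j|\le n^{\lambda'/4}$. The remaining lags contribute a negligible amount, by the mixing of the instruments. Hence $\bar D_n-D_K$ and $\bar V_n-V_K$ are negligible.

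It follows that $\bar\Omega_n=\II_K^{-1}+o_p(1)\to\Omega(Q)$. It also follows that $S_n=HV_KH^\top+o_p(1)$, where $H=\II_K^{-1}D_K^\top(V_K+K^{-1}I)^{-1}$ satisfies $HD_K=I$. For $K'>K$, pad $H$ with zero columns. The Gauss--Markov inequality gives
\[
HV_KH^\top+HH^\top/K'\ge\II_{K'}^{-1}\ge\Omega(Q).
\]
Letting $K'\to\infty$ yields $HV_KH^\top\ge\Omega(Q)$. Thus $S_n\to\Omega(Q)$ in probability, and (iii) follows from (i).
\end{proof}

\subsection*{B.5 Least Favourable Laws for One Block}

Fix $m$ and a $k\times k$ matrix $\Gamma$. Write $G=G_m$ and omit the subscript $\theta_0$. For $a,b\in C_c^\infty(O_S)$, denote the function \eqref{h} by $h[a,b]$. For a law $F$ on $\R^{pm}$, let $\|\cdot\|_F$ be the norm of $L^2(G\otimes F)$. Let $\Lambda(F)$ be the least constant such that
\begin{equation}\label{Lambda}
\Big(\int\nabla h^\top X\Gamma u\;d(G\otimes F)\Big)^2\le\Lambda(F)\,|u|^2\,\|h\|_F^2\qquad\text{for all }h\in\HH_m,\ u\in\R^k,
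\end{equation}
with $\Lambda(F)=\infty$ if there is none. By the Cauchy--Schwarz inequality, $\Lambda$ is convex.

Let $q_0$ be the standard normal density on $\R^{pm}$. Call a density \emph{regular} if it equals $(1-\eta)q_1+\eta q_0$, where $0<\eta\le1$ and $q_1$ is a smooth density with compact support. Call a function of $(\bz,\be)$ \emph{observable} if it is a function of $(\bz,\be\vee\ell(\bz))$.

\begin{lemma}\label{l:complete}
For a regular density $q$, the space $\HH_m$ is dense in
\[
\mathcal U=\Big\{\psi\in L^2(G\otimes q):\ \psi\text{ is observable and }\int\psi(\bz,\be)\,G(d\bz)=0\text{ for a.e. }\be\Big\}.
\]
\end{lemma}
\begin{proof}
The function $h[a,b]$ depends only on $(\bz,\be_S)$ and vanishes outside $O_S$, so $\HH_m\subset\mathcal U$. The ratio $q/q_0$ is bounded above and away from zero. We may therefore take $q=q_0$.

Let $P_{\bz}$ be conditional expectation given $\be\vee\ell(\bz)$, acting on $L^2(q_0)$. It is a tensor product of one-dimensional conditional expectations, and in each coordinate the $\sigma$-fields are nested. Consequently $P_{\bz}P_{\bz'}=P_{\bz'}P_{\bz}$, and this product is conditional expectation given $\be\vee\bar\ell$, where $\bar\ell=\ell(\bz)\vee\ell(\bz')$.

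Let $\psi\in\mathcal U$ be orthogonal to $\HH_m$, and write $\psi_{\bz}=\psi(\bz,\cdot)$. Take $(\bz,\bz',\be)$ with law $G\otimes G\otimes q_0$. Exchanging $\bz$ and $\bz'$ in one term gives
\[
0=\E\big[\psi\,h[a,b]\big]=\E\big[\{\psi_{\bz}(\be)-\psi_{\bz'}(\be)\}\,a(\bz,\be)\,b(\bz',\be)\big].
\]
Consider the open set of $(\bz,\bz',\be_S)$ with $e_s>\bar\ell_s$ for all $s\in S$. On it, the products $a(\bz,\be)b(\bz',\be)$ span an algebra of compactly supported functions that separates points and vanishes nowhere. By the Stone--Weierstrass theorem, a finite signed measure on this set that annihilates the algebra is zero. Thus $\psi_{\bz}-\psi_{\bz'}$ is orthogonal to every bounded measurable function of the form
\[
g(\bz,\bz',\be_S)\prod_{s\in S}\one\{e_s>\bar\ell_s\}.
\]
Every bounded function of $(\bz,\bz',\be\vee\bar\ell)$ is a finite sum of such functions, with varying $S$. To see this, split according to the set of coordinates with $e_s>\bar\ell_s$, and expand each factor $1-\one\{e_s>\bar\ell_s\}$. Hence $P_{\bz}P_{\bz'}(\psi_{\bz}-\psi_{\bz'})=0$ for almost all $(\bz,\bz')$. Since $P_{\bz}\psi_{\bz}=\psi_{\bz}$ and the projections commute, this means
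\[
P_{\bz'}\psi_{\bz}=P_{\bz}\psi_{\bz'} .
\]
Take the inner product with $\psi_{\bz}$ and integrate. Because $\psi\in\mathcal U$,
\[
\iint\|P_{\bz'}\psi_{\bz}\|^2\,dG\,dG=\iint\langle\psi_{\bz'},\psi_{\bz}\rangle\,dG\,dG=\Big\|\int\psi_{\bz}\,dG\Big\|^2=0 .
\]
So, for almost every $\bz$, the function $\psi_{\bz}$ lies in $\mathcal N=\{g:P_{\bz'}g=0\text{ for a.e. }\bz'\}$. Using a countable dense subset of $\mathcal N$, we see that $P_{\bz}$ vanishes on all of $\mathcal N$ for almost every $\bz$. Therefore $\psi_{\bz}=P_{\bz}\psi_{\bz}=0$ almost everywhere.
\end{proof}

\begin{lemma}\label{l:smooth}
If $\Lambda(F)<\infty$ and $\varepsilon>0$, every weak neighbourhood of $F$ contains a regular density $q$ with $\Lambda(q)\le\Lambda(F)+\varepsilon$.
\end{lemma}
\begin{proof}
We first exhibit two operations that preserve $\HH_m$. The first is $h\mapsto h(\bz,\be+\bv)$, where $\bv$ has nonpositive coordinates. It moves the supports of $a$ and $b$ upwards, so they remain in $O_S$.

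For the second, fix $\varsigma\in C_c^\infty(-1,1)$ with $0\le\varsigma\le\pi/2$ and $\varsigma=\pi/2$ near zero. For $R>0$, put $\chi(x)=\sin^2\varsigma(x/R)$. Let $h^s$ denote $h$ with $e_s$ set equal to $-R$, and define
\[
\mathcal T_sh=\chi(e_s)\,h+\{1-\chi(e_s)\}\,h^s .
\]
If $s\notin S$, then $\mathcal T_s$ fixes $h[a,b]$. If $s\in S$, then, with $\chi=\chi(e_s)$,
\[
\mathcal T_sh[a,b]=h[\sqrt\chi\,a,\sqrt\chi\,b]+h[a^s,b^s]-h[\sqrt\chi\,a^s,\sqrt\chi\,b^s].
\]
These are comparisons with the sets $S$, $S\setminus\{s\}$ and $S$. For the last one, note that $\ell_s(\bz)<-R$ on the supports of $a^s$ and $b^s$, while $e_s>-R$ on the support of $\chi$.

Now let $\be\sim F$. Given $\be$, replace each coordinate independently by $-R$ with probability $1-\chi(e_s)$. Call the result $\bar\be$, and let $I_s$ indicate that coordinate $s$ was replaced. Let $\bv$ have i.i.d.\ coordinates with density $\nu$, where $\nu$ is the square of a smooth function supported in a short interval $[-\varepsilon_1,0]$. Its Fisher information $J_\nu$ is finite. Take $\bz\sim G$, $\bv$ and $(\be,(I_s)_s)$ independent. The vector $\bar\be+\bv$ has a smooth compactly supported density $q_1$.

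For $h\in\HH_m$ and fixed $\bv$, the function
\[
h_{\bv}(\bz,\be)=\E[h(\bz,\bar\be+\bv)\mid\bz,\be,\bv]
\]
arises from $h$ by a shift followed by all the $\mathcal T_s$. Thus $h_{\bv}\in\HH_m$, and Jensen's inequality gives $\E\|h_{\bv}\|_F^2\le\|h\|_{q_1}^2$. Differentiation gives
\[
\partial_sh_{\bv}=\E\big[(1-I_s)\,\partial_sh(\bz,\bar\be+\bv)+Z_s\,h(\bz,\bar\be+\bv)\ \big|\ \bz,\be,\bv\big],
\]
where
\[
Z_s=\chi'(e_s)\Big\{\frac{1-I_s}{\chi(e_s)}-\frac{I_s}{1-\chi(e_s)}\Big\},
\]
with $Z_s=0$ when $\chi(e_s)\in\{0,1\}$. The form of $\chi$ yields $\E Z_s^2\le4\|\varsigma'\|_\infty^2/R^2$. Write $d_s=(X(\bz)\Gamma u)_s$. Integrating the missing term $I_s\,\partial_sh$ by parts in $v_s$, we obtain
\[
\E\big[d_s\,\partial_sh(\bz,\bar\be+\bv)\big]=\E\big[d_s\,\partial_sh_{\bv}(\bz,\be)\big]-\E\Big[d_s\,h(\bz,\bar\be+\bv)\Big\{Z_s+I_s\frac{\nu'}{\nu}(v_s)\Big\}\Big].
\]
Sum over $s$. Apply \eqref{Lambda} to each $h_{\bv}$ in the first term, and the Cauchy--Schwarz inequality and independence in the second. With $C$ not depending on $R$, this gives
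\[
\Lambda(q_1)^{1/2}\le\Lambda(F)^{1/2}+C\sum_s\Big\{R^{-1}+\big(J_\nu P(I_s=1)\big)^{1/2}\Big\}.
\]
For fixed $\nu$, the sum tends to zero as $R\to\infty$. Also $\Lambda(q_0)<\infty$, by integration by parts. Choose first $\varepsilon_1$ small, then $R$ large, and then $\eta$ small. By convexity, $q=(1-\eta)q_1+\eta q_0$ has the required properties.
\end{proof}

\begin{lemma}\label{l:lf}
Let $q$ be regular and $\varepsilon>0$. There is $g:\R^{pm}\to\R^k$, smooth, constant outside a compact set and with $q$-mean zero, that has the following property. The law of a block $(\bz,\bY)$ with parameter $\theta_0+\Gamma u$ and error density $q_u=q\,(1+u^\top g)$ is DQM at $u=0$ along every line, with information matrix at most $(\Lambda(q)+\varepsilon)I$.
\end{lemma}
\begin{proof}
For any such $g$, (T3) applies to the uncensored block given $\bz$. Its information is at most $C(1+|\bz|^2)$ near $u=0$, so dominated convergence gives DQM jointly with $\bz$. The score is $\sigma+g$, where $\sigma=-\Gamma^\top X^\top\nabla\log q$. By (T3), the censored block has score $\mathcal P(\sigma+g)$, where $\mathcal P$ is conditional expectation given $(\bz,\be\vee\ell(\bz))$ under $G\otimes q$.

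Let $\mathcal M$ be the closure of the image under $\mathcal P$ of the centered functions in $L^2(q)$. Let $\sigma^*$ be the residual of $\mathcal P\sigma$ after componentwise projection on $\mathcal M$. Its components are observable, centered and orthogonal to all functions of $\be$, so they lie in $\mathcal U$. Every $h\in\HH_m$ is observable and orthogonal to $\mathcal M$. Hence, integrating by parts,
\[
\E[h\,u^\top\sigma^*]=\E[h\,u^\top\sigma]=\E[\nabla h^\top X\Gamma u]\le\Lambda(q)^{1/2}\,|u|\,\|h\|_q .
\]
By Lemma \ref{l:complete}, we may let $h$ tend to $u^\top\sigma^*$. This gives $\E[\sigma^*\sigma^{*\top}]\le\Lambda(q)I$. The admissible $g$ are dense among the centered square-integrable functions, so $\mathcal P(\sigma+g)$ can be made arbitrarily close to $\sigma^*$ in $L^2$.
\end{proof}

\subsection*{B.6 Efficiency of $\hat\theta_n$}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
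The first expression in the theorem is at most the second. By Theorem \ref{th:clt}(i) and (T2),
\[
\limsup_n\mathcal R_n(\hat\theta_n;\theta_n,Q^n)\le\E L(\Omega(Q)^{1/2}\xi)
\]
whenever $(\theta_n,Q^n)\to(\theta_0,Q)$. The topology is metrizable, so a diagonal argument shows that the second expression is at most the third. It remains to bound the first from below. Fix $U$ and $\varepsilon\in(0,1)$, and take $\Gamma=\Omega(Q)^{1/2}$.

\step{First} We show that $\Lambda(Q_m)\le(1+\varepsilon)m$ for all large $m$. For $h\in\HH_m$, the function $h^\circ$ is centered in each of its two arguments separately. Conditioning on the errors, or on the instruments, gives for $j\ge m$
\[
\big|\E[h^\circ(\bz_0,\be_0)h^\circ(\bz_j,\be_j)]\big|\le\rho(j-m+1)\,\|h^\circ\|_{Q_m}^2,\qquad\rho=\min(\rho_z,\rho_e).
\]
Now $V(h,h)$ is the limit of $n^{-1}\Var\sum_{i\le n}h^\circ(\bz_i,\be_i)$. Split this sum into residue classes modulo $m+l$ and use Minkowski's inequality. Since $\|h^\circ\|_{Q_m}\le\|h\|_{Q_m}$,
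\[
V(h,h)\le(m+l)\Big\{1+2\sum_{j\ge l}\rho(j)\Big\}\|h\|_{Q_m}^2 .
\]
Choose $l$ large by Assumption \ref{a4}, and then $m$ large. The claim follows from \eqref{key}.

\step{Second} Lemmas \ref{l:smooth} and \ref{l:lf} give a regular $q$ arbitrarily close to $Q_m$, and a family $q_u$ whose block information is at most $\{(1+\varepsilon)m+2\}I$. A \emph{segment} consists of a block with density $q_u$, followed with probability $1/2$ by one independent $N(0,I_p)$ error. Let $Q^{(u)}$ be the stationary law obtained by concatenating independent segments.

The segment lengths $m$ and $m+1$ are coprime. The current segment and the position in it therefore form a uniformly ergodic Markov chain, and $Q^{(u)}$ is geometrically $\phi$-mixing. Its finite-dimensional densities are smooth and positive for small $u$. Any $m_0$ consecutive times fall within a single block with probability $(m-m_0+1)/(m+1/2)$. Hence, if $m$ is large and $q$ is close to $Q_m$, then $(\theta_0+\Gamma u,Q^{(u)})\in U^*$ for all small $u$.

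The extra error contributes information at most $C_0I$, where $C_0$ does not depend on $m$. The information $\JJ$ of a segment of known length thus satisfies $\JJ/m\le(1+2\varepsilon)I$ if $m$ is large. Fix such $m$, $q$ and $g$.

\step{Third} Enlarge the experiment by revealing $n'=\lceil n/m\rceil+1$ complete segments of data and their boundaries, starting with the segment that contains time $1$. These cover the sample. Let $O_j$ consist of the length and the instruments of segment $j$. The joint law of the boundaries and the $O_j$ does not depend on $u$. Given these, the responses in different segments are independent, with conditional densities $p_u(\cdot\mid O_j)$. The lengths after the first are i.i.d.\ and independent of the instruments. Conditioning on them shows that $(O_j)_{j\ge2}$ is stationary and $\alpha$-mixing, hence ergodic.

Fix $u$ and consider the parameter $u/\sqrt n$. The first segment contributes $o_p(1)$ to the log-likelihood ratio. For $j\ge2$, let $\sigma_j$ be the score of segment $j$, and put
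\[
\JJ_j=\E[\sigma_j\sigma_j^\top\mid O_j],\qquad \Xi_j=2\big\{(p_{u/\sqrt n}/p_0)^{1/2}-1\big\},
\]
with the densities evaluated at segment $j$. We have $\E[\Xi_j\mid O_j]=-\int(p_{u/\sqrt n}^{1/2}-p_0^{1/2})^2$. Therefore DQM gives $\E[\sigma_j\mid O_j]=0$ and
\[
\E\big|\Xi_j-n^{-1/2}u^\top\sigma_j\big|^2=o(n^{-1}),\qquad
\E\big|\E[\Xi_j\mid O_j]+u^\top\JJ_ju/(4n)\big|=o(n^{-1}).
\]
By conditional independence and the ergodic theorem,
\[
\sum_j\Xi_j=n^{-1/2}\sum_ju^\top\sigma_j-\frac{u^\top\JJ u}{4m}+o_p(1),\qquad\sum_j\Xi_j^2=\frac{u^\top\JJ u}{m}+o_p(1),
\]
and $\max_j|\Xi_j|=o_p(1)$. Up to $o_p(1)$, the log-likelihood ratio is thus
\[
2\sum_{j=2}^{n'}\log(1+\Xi_j/2)=n^{-1/2}\sum_{j=2}^{n'}u^\top\sigma_j-\frac{u^\top\JJ u}{2m}+o_p(1).
\]
The $\sigma_j$ are stationary ergodic martingale differences, so $n^{-1/2}\sum_j\sigma_j\Rightarrow N(0,\JJ/m)$.

\step{Fourth} Add an independent observation from $N(\JJ'u,\JJ')$, where $\JJ'=(1+3\varepsilon)I-\JJ/m$. The resulting experiments satisfy (T4) with $\tau^2=1+3\varepsilon$. For any estimators $T_n$, apply (T4) to $T_n'=\sqrt n(T_n-\theta_0)$. For each finite set of values of $u$, the pairs $(\theta_0+\Gamma u/\sqrt n,\,Q^{(u/\sqrt n)})$ eventually lie in $U^*$. Hence
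\[
\liminf_n\ \sup_{U^*}\mathcal R_n(T_n;\cdot)\ge\E L\big((1+3\varepsilon)^{-1/2}\Gamma\xi\big).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection*{B.7 Independent and Autoregressive Errors}

\begin{proof}[\textbf{Proof of Corollary \ref{c:iid}}]
If either the errors or the instruments are i.i.d., then $V(h,h)=\|h^\circ\|_{Q_1}^2$ for $h\in\HH_1$. By \eqref{key}, $\Lambda(Q_1)\le1$ for $m=1$ and $\Gamma=\Omega(Q)^{1/2}$. Lemmas \ref{l:smooth} and \ref{l:lf} then give a family $q_u$ near $Q_1$ with information at most $(1+2\varepsilon)I$. Repeat the last two steps of Appendix B.6 with i.i.d.\ errors of density $q_u$, each observation being a segment. This shows that the local minimax risk at $Q_1^{\otimes\mathbb Z}$, over i.i.d.\ laws alone, is at least $\E L(\Omega(Q)^{1/2}\xi)$.

When $Q=Q_1^{\otimes\mathbb Z}$, this proves (i). For (ii), note that Theorem \ref{th:main} applies at $Q_1^{\otimes\mathbb Z}$, because the rank condition involves only $Q_1$. It bounds the same risk by $\E L(\Omega(Q_1^{\otimes\mathbb Z})^{1/2}\xi)$. Now take $L(x)=\min\{1,(v^\top x)^2\}$ for each $v\in\R^k$.
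\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:ar}}]
Put $\eta=(1-\varphi^2)^{1/2}$ and fix $r$. As $\varphi\uparrow1$, the pair $(e_{0r},(e_{1r}-e_{0r})/\eta)$ converges in law to a pair $(e_{0r},Z)$ of independent nondegenerate normal variables. Choose $g\in C_c^\infty(x_r,\infty)$ and $g_0\in C_c^\infty(\R)$ with $\E g(e_{0r})\,\E g_0'(Z)=1$. By \eqref{Cr} and (F2), there are $d$ centered functions $\varpi\in C_c^\infty(C_r\times C_r)$ for which the vectors $\E[\varpi(z_0,z_1)(z_1-z_0)]$ span $\R^d$. By (F1), for small $\eta$,
\[
h=\varpi(z_0,z_1)\,g(e_{0r})\,g_0\big((e_{1r}-e_{0r})/\eta\big)\in\HH_2 .
\]
These functions are bounded uniformly in $\eta$, so $V(h,h)=O(1)$. Let $\dot\beta^\top$ be row $r$ of the derivative of $\Pi$ in the direction $t$. Then
\[
\eta\,D(h)t\longrightarrow-\E[\varpi(z_0,z_1)(z_1-z_0)^\top]\,\dot\beta .
\]
Stacked over $r$ and $\varpi$, these limits form an injective linear map of $t$. Hence \eqref{key} gives $|\Omega(Q_\varphi)^{1/2}u|^2\le C\eta^2|u|^2$ for small $\eta$, which is the first claim.

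For the second claim, put $\bar\psi(e)=\E\psi(z_0,e)$. For $j\ne0$, the lag-$j$ covariance of $\psi(z_i,e_i)$ equals $\Cov(\bar\psi(e_0),\bar\psi(e_j))$. Since $\varphi^{|j|}\ge0$, the pair $(e_0,e_j)$ can be represented as conditionally i.i.d.\ given a common Gaussian vector. That covariance is then the variance of a conditional expectation, and so it is positive semidefinite.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BP} Blundell, R. and Powell, J. L. (2007). Censored regression quantiles with endogenous regressors. \emph{J. Econometrics} 141, 65--83.
\bibitem{CF} Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\bibitem{Cham} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\bibitem{CW} Chen, S. and Wang, Q. (2020). Semiparametric estimation of a censored regression model with endogeneity. \emph{J. Econometrics} 215, 239--256.
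\bibitem{CFK} Chernozhukov, V., Fern\'andez-Val, I. and Kowalski, A. E. (2015). Quantile regression with censoring and endogeneity. \emph{J. Econometrics} 186, 201--221.
\bibitem{Cos87} Cosslett, S. R. (1987). Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models. \emph{Econometrica} 55, 559--585.
\bibitem{Cos04} Cosslett, S. R. (2004). Efficient semiparametric estimation of censored and truncated regressions via a smoothed self-consistency equation. \emph{Econometrica} 72, 1277--1293.
\bibitem{DKW} Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 786--817.
\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem{HP} Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics} 64, 241--278.
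\bibitem{IR} Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. Roy. Statist. Soc. A} 168, 109--126.
\bibitem{KL} Koshevnik, Yu. A. and Levit, B. Ya. (1976). On a non-parametric analogue of the information matrix. \emph{Theory Probab. Appl.} 21, 738--753.
\bibitem{Kreiss} Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.
\bibitem{LY} Lai, T. L. and Ying, Z. (1991). Rank regression methods for left-truncated and right-censored data. \emph{Ann. Statist.} 19, 531--556.
\bibitem{NO} Nelson, F. and Olson, L. (1978). Specification and estimation of a simultaneous-equation model with limited dependent variables. \emph{Internat. Econom. Rev.} 19, 695--709.
\bibitem{Newey87} Newey, W. K. (1987). Efficient estimation of limited dependent variable models with endogenous explanatory variables. \emph{J. Econometrics} 36, 231--250.
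\bibitem{Newey04} Newey, W. K. (2004). Efficient semiparametric estimation via moment restrictions. \emph{Econometrica} 72, 1877--1897.
\bibitem{NW} Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} 55, 703--708.
\bibitem{Powell} Powell, J. L. (1986). Censored regression quantiles. \emph{J. Econometrics} 32, 143--155.
\bibitem{RW} Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.
\bibitem{Robinson} Robinson, P. M. (1982). On the asymptotic properties of estimators of models containing limited dependent variables. \emph{Econometrica} 50, 27--41.
\bibitem{SDS} Shukla, S., Dhar, S. S. and Shalabh (2024). L-estimation approach to Tobit models with endogeneity and weakly dependent errors. arXiv:2405.19145.
\bibitem{Survey} Shukla, S., Shalabh and Dhar, S. S. (2026). Censored regression models with endogeneity: a survey. arXiv:2611.28835.
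\bibitem{SB} Smith, R. J. and Blundell, R. W. (1986). An exogeneity test for a simultaneous equation Tobit model with an application to labor supply. \emph{Econometrica} 54, 679--685.
\bibitem{Steig} Steigerwald, D. G. (1992). Adaptive estimation in time series regression models. \emph{J. Econometrics} 54, 251--275.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{vdVW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{ZB} Zeger, S. L. and Brookmeyer, R. (1986). Regression analysis with censored autocorrelated data. \emph{J. Amer. Statist. Assoc.} 81, 722--729.
\end{thebibliography}
\end{document}
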